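# Condensation Makes Nearest Neighbor Description of Smooth Domains Converge Faster than $n^{-1/2}$ in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nearest neighbor domain description rule accepts an object when the $L_r$ norm of its $k$ smallest distances to a reference set is at most $\theta$. Experiments have shown that discarding reference objects can improve this rule. This work studies how large the improvement can be, for finite $r$ and $n$ objects drawn uniformly from a bounded region of $\mathbb R^d$, $d\ge2$. The error is the largest distance from a misclassified point to the boundary, and all bounds hold with high probability for fixed $d$.

There is a smooth region on which the uncondensed rule has error at least $n^{-2/(d+2)}$, up to logarithms, for all $k$ and $\theta$. In contrast, on every $C^\infty$ region a reference consistent subset, used with growing $k$, has error at most $n^{-\gamma+o(1)}$, where $\gamma=\min\{1,\frac12+\frac3{2(d-1)}\}$. For $d\le4$ the construction is minimax optimal, up to logarithms, at every integer smoothness $\beta\ge2$. Conversely, if $d\ge24$ and the boundary has a flat piece, every subset has error at least $k^{-1/2}n^{-O(1/d)}$. On such smooth regions the best exponent attainable by condensation is therefore $\frac12+\Theta(1/d)$.

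**Index Terms**—Data domain description, data condensation, nearest neighbor rule, support estimation, discrepancy.

## 1 Introduction

In data domain description a sample from one class is given, and the region occupied by that class must be recovered. The Nearest Neighbor Domain Description rule (NNDD) of Angiulli [1] thresholds a norm of the $k$ smallest distances to a reference set. That work introduced *reference consistent subsets*, which label the training objects as the whole data set does. It reported that condensing often improves accuracy, and it argued that rules with $k>1$ can follow a boundary more closely than unions of balls. It also asked for other kinds of subsets that generalize better.

Behind these observations lies a basic question: how accurate can a nearest neighbor description become if only its reference set and its two parameters may be chosen? The known convergence exponents of such descriptions tend to zero like $1/d$. Guarantees for condensation typically show that little accuracy is lost.

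It is shown here that the exponent $O(1/d)$ comes from keeping all the data. For uniform data and finite $r$, the contributions are the following.

- On every smooth region, a reference consistent subset has error $o(n^{-1/2})$, whatever the dimension. A small error $\delta$ requires fewer than $\delta^{-2}$ stored objects. No weights or artificial prototypes are used.
- For $d\le4$ and each integer smoothness $\beta\ge2$, the subset attains the minimax rate of support estimation up to logarithms.
- On a suitable smooth region, no choice of $k$ and $\theta$ gives the whole data set an exponent above $2/(d+2)$.
- For $d\ge24$ and a boundary with a flat piece, every subset has error at least $k^{-1/2}n^{-O(1/d)}$. Thus the limiting exponent $1/2$ is optimal, and growing $k$ is necessary.

These statements concern exponents. The constants depend on $d$, and the subsets differ from those computed by the CNNDD algorithm of [1].

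Section 2 discusses earlier work. Section 3 gives definitions and states the theorems. Section 4 describes and analyzes the condensation procedure. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The relevant literature concerns set estimation, nearest neighbor condensation, and discrepancy.

For $k=1$ the NNDD rule is the estimator of Devroye and Wise [2], whose error has order $(\log n/n)^{1/d}$. Geometric estimators reach $(\log n/n)^{2/(d+1)}$ on twice differentiable boundaries [3], [4]. For smoothness $\beta$ the minimax exponent is $\beta/(\beta+d-1)$, attained by estimators that fit the boundary explicitly [5], [6]. The normalized NNDD score is the empirical distance to a measure [7], whose use for anomaly detection is analyzed in [8].

Condensation goes back to Hart [9]. Net-based methods give subsets whose size is a power of the inverse margin, with exponent proportional to the dimension [10], [11]. Other methods retain the accuracy of the $k$-nearest neighbor rule at lower cost [12], [13], or approximate its scores with little space [14]. Smoothness beyond second order has been exploited through negative neighbor weights [15]. Reweighting data to cancel bias is known in curve estimation [16], and Lemma 2 applies that idea along a boundary.

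The exponent $1/2$ is familiar from Barron's theorem on shallow networks [17]. The improvement by $3/(2(d-1))$ is the one obtained by discrepancy methods for zonotopes [18]. Formula (1) below brings these ideas to the NNDD rule, where every unit must have coefficient one and be centered on a sample object. Lemma 3 is a variant of online thinning [19], [20] and of the self-balancing walk [21]. The last step in the proof of Theorem 3 follows Roth's method of orthogonal test functions [22]. The main additional difficulty there is that the $k$th neighbor distance is a nonsmooth function of the query and depends on the chosen subset.

## 3 The NNDD Rule and Its Error

Fix $d\ge2$ and $r\in[1,\infty)$, and put $p=d-1$ and $f_s(x)=|x-s|^r$. For a finite set $S$ and $k\le|S|$, let $F(x)=F_{S,k}(x)$ be the sum of the $k$ smallest numbers $f_s(x)$, $s\in S$. Let $\lambda(x)$ be the $k$th smallest. The *accepting region* is
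$$R(S,k,\theta)=\{x:F_{S,k}(x)\le\theta^r\}.$$
A subset $S$ of a data set $D$ is *reference consistent* if $R(S,k,\theta)\cap D=R(D,k,\theta)\cap D$. Since $F_{D,k}\le F_{S,k}$, every subset that accepts all of $D$ is reference consistent.

The following standard identity is used throughout:
$$F(x)=\max_tP(x,t),\qquad P(x,t)=kt-\sum_{s\in S}(t-f_s(x))_+. \tag{1}$$
Indeed, $P(x,\cdot)$ is concave, with right derivative $k-\#\{s:f_s(x)\le t\}$, so $t=\lambda(x)$ is a maximizer.

For an integer $\beta\ge2$, let $\mathcal G(\beta,L)$ consist of the nonempty subsets $G=\{u\ge0\}$ of the unit ball such that $u\in C^\beta(\mathbb R^d)$, all derivatives of order at most $\beta$ are bounded by $L$, and $|u|+|\nabla u|\ge1/L$ everywhere. A region is *smooth* if for every $\beta$ it belongs to some $\mathcal G(\beta,L)$.

The *depth* of a point is its signed distance to $\partial G$, positive inside. Uniformly over the class, $\partial G$ has a tubular neighborhood of fixed width. If $y\in\partial G$ has inner unit normal $\nu$, the depth of $s$ is $\langle s-y,\nu\rangle+O(|s-y|^2)$.

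The *error* of a region $R$ is
$$\operatorname{err}(R,G)=\sup\{\operatorname{dist}(x,\partial G):x\in R\triangle G\}.$$
The score $\bar F=(F/k)^{1/r}$ is 1-Lipschitz. By considering points on the normal line, one sees that an error of at most $\delta$, for $\delta$ below a constant, implies
$$|\bar F(y)-\theta k^{-1/r}|\le\delta\qquad\text{for all }y\in\partial G. \tag{2}$$

In the sequel, $D$ consists of $n$ independent uniform points of $G$, and
$$\gamma=\min\Big\{1,\frac12+\frac3{2p}\Big\},\qquad \alpha=\frac{\beta}{(\beta-1)/\gamma+d}.$$

**Theorem 1.** There are constants $C,m_0$ and a randomized procedure, depending only on $d,r,\beta,L$, with the following property. Let $G\in\mathcal G(\beta,L)$ and $m_0\le m\le n$. The procedure selects a subset $S$ of the first $m$ objects of $D$, together with $k$ and $\theta$. With probability at least $1-1/m$,
$$G\subseteq R(S,k,\theta),\qquad \operatorname{err}(R(S,k,\theta),G)\le C\Big(\frac{\log^5m}{m}\Big)^{\alpha}.$$
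In particular, $S$ is reference consistent.

For $d\le4$ one has $\alpha=\beta/(\beta+d-1)$. When $L$ is large enough, no estimator has a better exponent over the class. Indeed, a boundary bump of width $h$ and height of order $h^\beta$ is missed with constant probability when $nh^{\beta+d-1}=1$ [5].

In every dimension, $\alpha\to\gamma>1/2$ as $\beta\to\infty$. Hence a smooth region is described within $\delta$ by $\delta^{-1/\gamma-o(1)}=o(\delta^{-2})$ objects, provided that the sample has at least that size.

**Theorem 2.** For every $d\ge2$ there is a smooth region $G$, whose boundary contains a flat $p$-dimensional disc, such that with probability tending to one
$$\operatorname{err}(R(D,k,\theta),G)\ge n^{-2/(d+2)}/\log^2n\qquad\text{for all }k,\theta.$$

**Theorem 3.** There is a constant $C_r$, depending only on $r$, with the following property. Let $d\ge24$, and let the boundary of $G\in\mathcal G(2,L)$ contain a flat $p$-dimensional disc. With probability tending to one,
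$$\operatorname{err}(R(S,k,\theta),G)\ge k^{-1/2}n^{-C_r/d}\qquad\text{for all }S\subseteq D,\ k\le|S|,\ \theta.$$

Consequently, if $G$ is smooth and satisfies the hypotheses of Theorem 3, then for every $\varepsilon>0$, with probability tending to one,
$$n^{-\frac12-\frac{C_r}{d}}\ \le\ \inf_{S,k,\theta}\operatorname{err}(R(S,k,\theta),G)\ \le\ n^{-\frac12-\frac3{2(d-1)}+\varepsilon}.$$

## 4 The Condensed Rule

This section proves Theorem 1. Only the first $m$ objects are used, so assume $m=n$. Constants depend on $d,r,\beta,L$, and $n$ is large. Define $\rho$, $k$ and $\Delta$ by
$$\rho^\beta=\Big(\frac{\log^5n}{n}\Big)^\alpha,\qquad k=\big\lceil(\rho^{1-\beta}\log^2n)^{1/\gamma}\big\rceil,\qquad \Delta=k\rho^{\beta-1}.$$
Then
$$k^{1-\gamma}\log^2n\le\Delta,\qquad k\rho^{-d}\le 2n/\log n. \tag{3}$$

The procedure is shown in Figure 1, and its ingredients are defined below. It keeps a layer of objects at depth about $\rho$, chosen so that the score is almost constant along the boundary.

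```
Split the data into three equal parts D1, D2, D3
// First phase: pilot region
Ĝ = a region admissible for D1
// Second phase: boundary layer
S1 = ∅;  Z = 0
for each s in D2, until |S1| = q
    with probability w(s)(1 − <Z,Φ(s)>/Λ) / (2 max w)
        S1 = S1 ∪ {s};  Z = Z + Φ(s)
// Third phase: interior
S2 = k objects of D3 near each point of a net of the interior of Ĝ
return S1 ∪ S2, k, θ
```
Fig. 1. The condensation procedure. The pilot region is discarded at the end.

### 4.1 First phase: the pilot region

Put $h=(\log n/n)^{1/(\beta+p)}$ and $\varepsilon=h^\beta\le\rho^\beta$, and let $A$ be a large constant. Call $G'\in\mathcal G(\beta,L)$ *admissible* if:

1. $D_1\subseteq G'$, and every point of $G'$ is within $Ah$ of $D_1$;
2. every $y\in\partial G'$ is within $Ah$ of an object of $D_1$ whose depth in $G'$ is at most $\varepsilon$.

The next lemma is a form of the classical rate [5].

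**Lemma 1.** With probability $1-O(n^{-2})$, $G$ is admissible. In that case every admissible $\hat G=\{\hat u\ge0\}$ satisfies $\operatorname{err}(\hat G,G)\le C\varepsilon$, and the two boundaries are within Hausdorff distance $C\varepsilon$.

*Proof.* It suffices to check the two conditions on $h$-nets, with radius $(A-1)h$. Each set that must be hit has volume at least $cA^p\log n/n$, so a union bound proves the first claim.

By condition 1, $G$ and $\hat G$ are within Hausdorff distance $Ah$. Fix $y\in\partial G$. The point $y-2Ah\nu$ lies outside $\hat G$, so $\partial\hat G$ passes within $2Ah$ of $y$. In $B(y,\sqrt h)$ both regions are within $O(h)$ of half-spaces. Their normals there consequently differ by $O(\sqrt h)$.

Take the object given by condition 2 for $G$ and project it onto $\partial G$. This gives a point where $\hat u\ge-C\varepsilon$. Next take a nearby object given by condition 2 for $\hat G$ and project it onto $\partial G$. The function $\hat u$ decreases along this projection, so the resulting point has $\hat u\le C\varepsilon$. By continuity, some point of $\partial G$ within $Ch$ of $y$ has $|\hat u|\le C\varepsilon$.

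Now take a graph chart of $\partial G$ of radius $C'h$, with $C'$ large. On it, $\hat u$ is within $O(h^\beta)$ of a polynomial of degree $\beta-1$. By Markov's polynomial inequality, the supremum of this polynomial is at most twice its supremum on the $Ch$-dense set just found. Hence $|\hat u|\le C\varepsilon$ on $\partial G$, and $\partial G$ lies within $C\varepsilon$ of $\partial\hat G$. The same holds with the roles exchanged.

Finally, move a point of $\hat G\setminus G$ along the outer normal of $G$. It leaves $\hat G$ before reaching distance $2Ah$, and the crossing occurs within $C\varepsilon$ of $\partial G$. So the point itself is within $C\varepsilon$ of $\partial G$. Points of $G\setminus\hat G$ are treated symmetrically. □

Condition on $D_1$ and on this event. Until the end of Section 4.3, depth refers to $\hat G$ and **lengths are measured in units of $\rho$**. The boundary then has curvature $O(\rho)$, and every point of depth at least $1/2$ belongs to $G$.

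### 4.2 Second phase: the boundary layer

**Lemma 2.** There are a constant $\omega\in(0,1-0.9^r]$, a number $\kappa\asymp\rho^p$, and a probability measure $\mu$ with density $w\le C\kappa$, supported at depths in $[0.89,1.01]$, such that for every $y\in\partial\hat G$
$$\mu\{s:f_s(y)\le1\}=\kappa\big(1+O(\rho^{\beta-1})\big),\qquad \int(1-f_s(y))_+\,d\mu(s)=\kappa\big(\omega+O(\rho^{\beta-1})\big).$$
Moreover, the law of $f_s(y)$ under $\mu$ has density $\asymp\kappa$ on a fixed interval around 1.

*Proof.* This proof uses the original units and writes $u$ for $\hat u$. Let $\varphi_1(z)=\mathbf 1[|z|\le1]$ and $\varphi_2(z)=(1-|z|^r)_+$. Choose smooth nonnegative functions $\psi_1,\psi_2$, supported in $(0.9,1)$, such that
$$T_0=\Big[\int\varphi_i(z)\psi_j(z_d)\,dz\Big]_{i,j}$$
is invertible. This is possible because the ratio of the integrals of $\varphi_2$ and $\varphi_1$ over the slice $z_d=t$ is positive and tends to zero as $t\to1$.

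Consider the unnormalized density
$$W(s)=\sum_{j=1}^2a_j(s)\,\psi_j\Big(\frac{u(s)}{\rho|\nabla u(s)|}\Big).$$
It is supported at the required depths. For $y\in\partial\hat G$, the integral $\rho^{-d}\int\varphi_i((s-y)/\rho)W(s)\,ds$ equals $(T_\rho a)_i(y)$, where
$$(T_\rho a)_i(x)=\sum_j\int\varphi_i(z)\,\psi_j\Big(\frac{\int_0^1\langle\nabla u(x+t\rho z),z\rangle\,dt}{|\nabla u(x+\rho z)|}\Big)\,a_j(x+\rho z)\,dz.$$

This formula is defined for all $x$ in a fixed neighborhood of the boundary. The argument of $\psi_j$ is $C^{\beta-1}$ in $(x,\rho)$. At $\rho=0$, rotation invariance shows that the operator is multiplication by $T_0$. Therefore $E=T_0^{-1}T_\rho-I$ satisfies
$$\|Ea\|_{C^{j-1}}\le C\rho\|a\|_{C^j},\qquad 1\le j\le\beta-1,$$
where the neighborhood shrinks by $\rho$ at each application.

Let $\mathbf 1=(1,1)$ and $a=\sum_{j=0}^{\beta-2}(-E)^j\mathbf 1$. Then $a=\mathbf 1+O(\rho)$ is positive, and
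$$T_\rho a=T_0\big(\mathbf 1-(-E)^{\beta-1}\mathbf 1\big)=T_0\mathbf 1+O(\rho^{\beta-1}).$$
Normalize by $\int W\asymp\rho$. This gives both equations, with $\omega=(T_0\mathbf 1)_2/(T_0\mathbf 1)_1$.

For the last claim, note that $W$ is bounded. It is also bounded below on a fixed fraction of every sphere about $y$ whose radius lies in $[(1-c)\rho,(1+c)\rho]$. □

Independent sampling from $\mu$ would leave fluctuations of order $\sqrt k$ in the score. The next lemma reduces them.

**Lemma 3.** Let $\Phi$ map the support of $\mu$ into a Euclidean space, with $\|\Phi\|\le1$ and $\int\Phi\,d\mu=0$. Let $q\le n$, $\Lambda\ge2$ and $Z_0=0$. For $i=1,\dots,q$, draw $Y_i$ from
$$\big(1-\langle Z_{i-1},\Phi(s)\rangle/\Lambda\big)\,d\mu(s)$$
and put $Z_i=Z_{i-1}+\Phi(Y_i)$. Abort if $\sup_s|\langle Z_i,\Phi(s)\rangle|>\Lambda$.

Suppose that $\phi=\langle v,\Phi\rangle+g$, where $\int g\,d\mu=0$ and
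$$\|v\|+\|g\|_\infty+\sqrt q\,\|g\|_{L^2(\mu)}\le1.$$
For each $t\le q$, the probability that $Y_t$ is drawn and $|\sum_{i\le t}\phi(Y_i)|>\Lambda/2$ is at most $2e^{-\Lambda/20}$. If the range of $\Phi$ has a $(1/n)$-net of size $K$, the probability of aborting is at most $2qKe^{-\Lambda/20}$.

*Proof.* The operator $\Gamma\phi=\langle\int\phi\Phi\,d\mu,\Phi\rangle$ on $L^2(\mu)$ is self-adjoint, with $0\le\Gamma\le I$. Put $\phi_j=(I-\Gamma/\Lambda)^j\phi$ and $M_i=\sum_{l\le i}\phi_{t-i}(Y_l)$. Then
$$M_i-M_{i-1}=\phi_{t-i}(Y_i)+\Lambda^{-1}\Big\langle\int\phi_{t-i}\Phi\,d\mu,\ Z_{i-1}\Big\rangle.$$
The second term is minus the conditional mean of the first. So $M_i$, stopped upon abortion, is a martingale. If $Y_t$ is drawn, then $M_t=\sum_{i\le t}\phi(Y_i)$.

Let $\Sigma=\int\Phi\Phi^{\mathsf T}d\mu$. The $j$th iterate of $\langle v,\Phi\rangle$ is $\langle(I-\Sigma/\Lambda)^jv,\Phi\rangle$. It is bounded by $\|v\|$, and a geometric series shows that the squared $L^2$ norms of these iterates sum to at most $\Lambda\|v\|^2$.

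The iterates $g_j$ of $g$ satisfy $\|g_j\|_2\le\|g\|_2$. Also $g_j=g-\langle b_j,\Phi\rangle$, where $b_j=\Lambda^{-1}\sum_{l<j}\int g_l\Phi\,d\mu$. By the Cauchy–Schwarz inequality and the same geometric series,
$$\|b_j\|^2\le j\Lambda^{-2}\sum_l\langle g_l,\Gamma g_l\rangle\le q\|g\|_2^2.$$

Thus the martingale increments are bounded by $B=2$. Their conditional variances sum to at most $V=2\Lambda$, since each sampling law is at most $2\mu$. Freedman's inequality [23] states that
$$\Pr(|M_t|\ge x)\le2\exp\big(-x^2/(2V+2Bx/3)\big).$$
Taking $x=\Lambda/2$ proves the first claim. For the second, apply the first with $g=0$ and $v$ in the net, and use $\|Z_i\|\le n$. □

Set $q=\lceil k/\kappa\rceil$. By (3), $k\le q\le n$.

**Lemma 4.** Given three numbers in $[1/2,2]$, one can choose $\Phi$ and $\Lambda=C\log n$ so that the following holds with probability $1-O(n^{-2})$. The process does not abort, and for every $y\in\partial\hat G$ and each of the three numbers $t$,
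$$\Big|\sum_{i\le q}(t-f_{Y_i}(y))_+-q\int(t-f_s(y))_+\,d\mu(s)\Big|\le Ck^{1-\gamma}\log^2n.$$
The constants do not depend on the three numbers.

*Proof.* It suffices to construct features for one $t$ and concatenate. Let $H(z)=\int_0^{z}\min\{1,(nv)_+\}\,dv$ and $\phi(y,s)=H(t-f_s(y))$. Replacing the positive part by $H$ changes the left side by $O(1)$.

Let $\ell_j=2^{-j}/10$ for $0\le j\le J$, where $\ell_J\asymp k^{-1/\max(p,3)}$. Choose maximal $\ell_j$-separated sets $\mathcal N_j\subset\partial\hat G$. For $j\ge1$, assign to each $y\in\mathcal N_j$ a parent $y'\in\mathcal N_{j-1}$ within distance $\ell_{j-1}$. Define
$$L_y(x,s)=\phi(y,s)+\langle\nabla_y\phi(y,s),x-y\rangle,$$
and take the parent term to be zero at level 0. There is a vector $\Psi_{j,y}(s)\in\mathbb R^{d+1}$ such that
$$L_y(x,s)-L_{y'}(x,s)=\big\langle\Psi_{j,y}(s),\ (1,(x-y)/\ell_j)\big\rangle.$$

Let $s$ lie in the support of $\mu$. Then $\Psi_{j,y}(s)$ vanishes unless $|y-s|\le3$, and it is always $O(\ell_j)$. By Taylor's formula it is $O(\ell_j^2)$ unless $|f_s(y)-t|\le C\ell_j$.

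There are $O(\ell_j^{-p})$ net points within distance 3 of $s$. For $p\ge2$, only $O(\ell_j^{1-p})$ of them satisfy $|f_s(y)-t|\le C\ell_j$. To see this, note that $|y-s|^2$ has Hessian at least $I$ in a graph chart of the boundary. Polar coordinates about its minimum then show that it lies in a given interval of length $O(\ell_j)$ on a set of area $O(\ell_j)$.

Hence $\sum_y|\Psi_{j,y}(s)|^2$ is $O(\ell_j^{3-p})$ for $p\ge2$, and $O(1)$ for $p=1$. The concatenation $\Psi$ of all these vectors therefore satisfies
$$\|\Psi(s)\|\le Ck^{1-\gamma}\sqrt{\log n}.$$

Given $x\in\partial\hat G$, telescope along the ancestors of its nearest point in $\mathcal N_J$. The ancestor at level $j$ is within $2\ell_j$ of $x$. This gives $\phi(x,\cdot)=\langle v,\Psi\rangle+g$ with $\|v\|\le C\sqrt{\log n}$. The remainder obeys the same Taylor estimates, so
$$\|g\|_\infty\le C\ell_J,\qquad q\|g\|_2^2\le Cq\kappa\ell_J^3\le Ck^{2-2\gamma}.$$

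Let $\Phi$ be $\Psi$ centered and divided by twice the above bound on its norm. It is $n^{O(1)}$-Lipschitz, so its range has a $(1/n)$-net of size $n^{O(1)}$. Lemma 3 applies to the centered function $\phi(x,\cdot)$ divided by $Ck^{1-\gamma}\log n$. Take a union bound over a $(1/n)$-net of $\partial\hat G$. Passing to all boundary points costs a further $O(1)$. □

Apply Lemma 4 to the numbers $1$ and $1\pm\tau$, where $\tau=C_1\sqrt{\Delta/k}$ and $C_1$ is a large constant.

The second phase of Figure 1 realizes the process of Lemma 3 by rejection sampling. Since $\mu$ is supported in $G$, each object is accepted with conditional probability at least $c\rho$. By (3) and a Chernoff bound, $D_2$ supplies $q$ accepted objects with probability $1-O(n^{-2})$. They form $S_1$.

Let $P$ be the function in (1) for $S_1$, and let $y\in\partial\hat G$. Lemmas 2 and 4 give
$$P(y,1)=k(1-\omega)+O(\Delta),\qquad P(y,1\pm\tau)=P(y,1)+O(\Delta)-\Theta(k\tau^2). \tag{4}$$
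For the second estimate, note that $kt-q\int(t-f_s(y))_+\,d\mu$ has derivative $O(\Delta)$ at 1 and second derivative $-\Theta(k)$ near 1.

For $C_1$ large, both differences $P(y,1)-P(y,1\pm\tau)$ lie in $(0,C\Delta]$. Concavity now yields
$$|\lambda(y)-1|<\tau,\qquad F_{S_1,k}(y)\le k(1-\omega)+C\Delta. \tag{5}$$

### 4.3 Third phase: the interior

Take a maximal $0.1$-separated set among the points of depth at least $1.5$. For each of its points, keep $k$ objects of $D_3$ within distance $0.1$. By (3), these objects exist with probability $1-O(n^{-2})$. They form $S_2$, and all have depth at least $1.4$. Put $S=S_1\cup S_2$ and $F=F_{S,k}$.

*Proof of Theorem 1.* (Acceptance) A point of depth at least $1.5$ has $F\le0.2^rk<k(1-\omega)$.

Let $x=y+t\nu$, with $y\in\partial\hat G$ and $0\le t\le1.5$. By (5), the $k$ nearest objects $s\in S_1$ of $y$ lie within distance $1.01$ of $y$. Hence they satisfy $\langle s-y,\nu\rangle\ge0.8$, and
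$$|x-s|^2\le|y-s|^2-1.6t+t^2\le|y-s|^2.$$
Thus $F\le k(1-\omega)+C\Delta$ throughout $\hat G$.

By Lemma 1, every point of $G$ is within $C\rho^{\beta-1}=C\Delta/k$ of $\hat G$. Therefore all of $G$ is accepted when $\theta^r=k(1-\omega)+C_2\Delta$, for a suitable constant $C_2$.

(Rejection) Let $x$ be at distance $t>0$ from $\hat G$, and let $y$ be a nearest boundary point. If $t\ge0.2$, all of $S$ is at distance at least $1.09$ from $x$, so $x$ is rejected.

Let $t<0.2$. An object $s\in S$ with $|s-y|\le2$ has $\langle s-y,\nu\rangle\ge0.8$. Consequently $f_s(x)\ge f_s(y)+ct$ for a constant $c\in(0,1]$. Every other object has $f_s(x)\ge1.8>1+ct$. By (1),
$$F(x)\ge k(1+ct)-\sum_{s\in S}(1-f_s(y))_+=P(y,1)+ckt,$$
because $S_2$ contributes nothing to the sum. By (4), $x$ is rejected once $t>C\Delta/k$.

In the original units this distance is $C\rho^\beta$. Lemma 1 completes the proof. □

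### 4.4 Selection without a pilot region

Theorem 1 also gives a guarantee for a selection criterion that does not refer to smoothness. For each $S\subseteq D$ with $|S|\le m$ and each $k\le|S|$, take the least $\theta$ that accepts all of $D$. Among the resulting regions, let $R_m$ have the smallest volume.

**Corollary 1.** Let $G\in\mathcal G(\beta,L)$ and $m_0\le m\le n/3$. With probability at least $1-2/m$,
$$\operatorname{vol}(R_m\triangle G)\le C\Big(\frac{\log^5m}m\Big)^\alpha+C\,\frac{m\log n}n.$$
In particular, $m=\lceil n^{2/3}\rceil$ gives volume error $O(n^{-1/3}\log n)$ for every smooth region, in every dimension.

*Proof.* The sample compression argument of [24] applies. Each candidate is determined by $k$ and at most $m+1$ objects, so there are at most $n^{m+3}$ descriptions. A description that rejects a fraction $\epsilon$ of $G$ accepts all the remaining objects with probability at most $e^{-\epsilon(n-m-1)}$. Hence $\operatorname{vol}(G\setminus R_m)\le Cm\log n/n$ with probability at least $1-1/n$.

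Theorem 1 bounds $\operatorname{vol}R_m-\operatorname{vol}G$ by the first term. It remains to use
$$\operatorname{vol}(R_m\triangle G)=\operatorname{vol}R_m-\operatorname{vol}G+2\operatorname{vol}(G\setminus R_m).\qquad\square$$

## 5 Lower Bounds

### 5.1 Keeping the whole data set

*Proof of Theorem 2.* Let $K$ be a small smooth convex body whose boundary contains a flat disc centered at $x_1$. Choose a ball inside $K$ that is tangent to the disc at $x_1$. Place a congruent ball $B$, disjoint from $K$, with its center on the outer normal at $x_1$. Let $x_2$ be the point of $B$ farthest from $x_1$, and arrange that $|x_1-x_2|\ge\operatorname{diam}K$.

Put $G=K\cup B$, $\rho=(k/n)^{1/d}$ and $k_0=n^{2/(d+2)}\log n$.

(Case $k\ge k_0$) Let $V_i(t)$ be the probability of $B(x_i,t)$, and let $N_i(t)$ be the number of objects in it. Then $V_1\ge V_2$ everywhere. For $t\le|x_1-x_2|$ this follows by comparing the two congruent balls, and for larger $t$ one has $V_1=1$. For small $t$, curvature gives $V_1(t)-V_2(t)\ge ct^{d+1}$. Moreover,
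$$F(x_i)=\int_0^\infty(k-N_i(t))_+\,d(t^r).$$

By Bernstein's inequality and monotonicity, with probability tending to one,
$$|N_i(t)-nV_i(t)|\le C\sqrt{nV_i(t)\log n}+C\log n\qquad\text{for all }t.$$
The integrand then vanishes for $t>C\rho$. Replacing $N_i$ by $nV_i$ changes the integral by $O(\rho^r\sqrt{k\log n})$. Therefore
$$F(x_2)-F(x_1)\ge ck\rho^{r+1}-C\rho^r\sqrt{k\log n}\ge\tfrac c2k\rho^{r+1}.$$
Since $\bar F(x_i)\le C\rho$, it follows that $\bar F(x_2)-\bar F(x_1)\ge c'\rho^2\ge c'n^{-2/(d+2)}$. Now apply (2).

(Case $k<k_0$) Fix $J=\lceil2\log_2n\rceil$ points $y_j$ in the central half of the disc, at mutual distances at least $c/\log n$. Let $a_j$ be the distance from $y_j$ to its $(k+1)$st neighbor. One has
$$\Pr(a_j<\rho/\log n)\le(C/\log^dn)^{k+1}.$$
So, with probability tending to one, $a_j\ge\rho/\log n$ for all $j$ and all $k<k_0$. With probability tending to one, the sets $G\cap B(y_j,a_j)$ are also disjoint half-balls for all these $k$.

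Fix $k$ and condition on such radii. The scores $\bar F(y_j)$ are independent, with the laws of
$$a_j\Big(k^{-1}\sum_{i\le k}U_i^{r/d}\Big)^{1/r},$$
where the $U_i$ are independent and uniform on $[0,1]$. For small $c$, each law gives mass at most $1/2$ to every interval of length $2ca_j/\sqrt k$. This follows from the central limit theorem for large $k$, and from the absence of atoms for the remaining $k$.

Thus all scores lie within $c\rho/(\sqrt k\log n)$ of $\bar F(y_1)$ with probability at most $2^{1-J}$. Take a union bound over $k$. Since $\rho/\sqrt k\ge n^{-2/(d+2)}/\sqrt{\log n}$ for $k<k_0$, inequality (2) finishes the proof. □

### 5.2 Arbitrary subsets

This section proves Theorem 3. Along a flat boundary, the set of nearest neighbors must change frequently. The proof shows that the resulting kinks of $F$ are almost orthogonal, so they cannot cancel.

Choose coordinates in which the disc $Q$ is centered at the origin of $\mathbb R^p\times\{0\}$. Write $s'$ for the projection of $s$ onto $\mathbb R^p$. Gradients and balls are taken in $\mathbb R^p$ unless stated otherwise. Put $\eta=n^{-26/d}$.

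A given $s'$ lies within $4\eta$ of the span of eleven others with probability $O(\eta^{d-12})=O(n^{-13})$. Hence, with probability $1-O(1/n)$,
$$\Big|\sum_sc_ss'\Big|\ge\eta\,\|c\|_2\quad\text{for every }c\in\mathbb R^D\text{ with at most 12 nonzero entries.} \tag{6}$$
The rest of the argument is deterministic and assumes (6). In particular, the projected objects are $\eta$-separated.

**Conventions.** Write $a\lesssim b$ if $a\le\eta^{-C}b$ for large $n$, where the exponent $C$ depends only on $r$. Factors depending on $d$ or $G$ are absorbed by $\eta^{-1}$. A function is *tame* if, for every $j\ge0$, its derivatives of order $j$ are $O_{j,d,r,G}(\eta^{-C(j+1)})$, again with $C$ depending only on $r$. A *small scale* is a power $\eta^a$, where $a$ depends only on $r$ and is sufficiently large in terms of the exponents chosen before it.

**Lemma 5.** Let $x\in Q$ satisfy $\operatorname{dist}(x,S)\ge\eta/4$, and let $b\in\mathbb R^p$. After at most eight objects of $S$ are set aside, any four or fewer of the vectors $\nabla f_s(x)-b$ have least singular value $\gtrsim1$.

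*Proof.* Let $W=\operatorname{span}(x,b)$. Call a set of at most four objects *bad* if some combination of their projections $s'$, with coefficient norm one, lies within $\eta/2$ of $W$.

Three disjoint bad sets would give three such vectors. Since $\dim W\le2$, a unit combination of them would have norm at most $\sqrt3\eta/2$, contradicting (6). So a maximal disjoint family of bad sets contains at most eight objects. Set these aside.

Modulo $W$, the vector $\nabla f_s(x)-b$ equals $-r|x-s|^{r-2}s'$. The scalar factor has absolute value $\gtrsim1$, which proves the claim. □

For a ball $B$, let $\mathbb E_B$ denote expectation under a fixed smooth probability density, rescaled to be supported on $B$ and positive in its interior.

**Lemma 6.** Let $B$ have radius $\gtrsim1$, and let $a,g_1,\dots,g_j$ be tame on $B$, where $j\le4$. Suppose that the gradients of the $g_i$ have least singular value $\gtrsim1$ throughout $B$. Then $(g_1,\dots,g_j)$ has a tame joint density under $\mathbb E_B$.

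Moreover, fix a bounded function $\psi$, supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $d$. For a small scale $\tau$ and every bounded function $b$,
$$\big|\mathbb E_B[a\,\psi(g_1/\tau)\,b(g_2,\dots,g_j)]\big|\le n^{-20}\sup|b|.$$

*Proof.* The columns of the pseudoinverse of the Jacobian are tame vector fields $X_i$ with $X_ig_l=\delta_{il}$. Integrate by parts $J$ times along the field corresponding to the largest coordinate of $\xi$. This gives
$$\big|\mathbb E_B[a\,e^{i\langle\xi,g\rangle}]\big|=O\big(\eta^{-C(J+1)}(1+|\xi|)^{-J}\big).$$
Derivatives of the weight enter only through their $L^1$ norms, so the exponent $C$ does not depend on $d$. Fourier inversion in dimension $j\le4$ shows that the image measure, weighted by $a$, has a tame density.

The support of this density has volume $\lesssim1$. Subtract its Taylor polynomial of degree $d-1$ in the first variable. The expectation in question is then $O(\tau^d\eta^{-C'(d+1)})\sup|b|$. For a small scale $\tau$, this is $O(\eta^d)\sup|b|=O(n^{-26})\sup|b|$. □

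*Proof of Theorem 3.* Suppose that $(S,k,\theta)$ has error at most $\delta=k^{-1/2}\eta^{C_*}$. The constant $C_*$ is chosen last, and no other exponent depends on it. By (2),
$$|F-\theta^r|=O(k\delta)\qquad\text{on }Q. \tag{7}$$

*Step 1: a ball on which only $O(k)$ objects matter.* The open balls in $\mathbb R^d$ of radius $\eta/2$ about the objects are disjoint, so they cannot cover the connected set $\frac12Q$. Choose $x_*\in\frac12Q$ outside them. On $B(x_*,\eta/4)$ every $f_s$ is tame, and its Laplacian is at least $r(p-1)|x-s|^{r-2}\gtrsim1$.

Let $x_0$ minimize $\lambda(x)+\eta^{-3}|x-x_*|^2$ on this closed ball. Since $\lambda$ is bounded, $|x_0-x_*|\le\eta/8$. For a suitable vector $b$ and all $|v|\le\eta/8$,
$$\lambda(x_0+v)\ge\lambda(x_0)+\langle b,v\rangle-\eta^{-3}|v|^2.$$

Take a small scale $\ell_1$, and let
$$I=\{s\in S:f_s(x_0)\le\lambda(x_0)+\ell_1^2\}.$$
By Lemma 5, all but eight $s\in I$ satisfy $|\nabla f_s(x_0)-b|\gtrsim1$. Let $v$ be uniform on the sphere of radius $\ell_1$. For each such $s$, with probability at least $c_d>0$,
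$$\langle\nabla f_s(x_0)-b,v\rangle\le-\tfrac12\ell_1|\nabla f_s(x_0)-b|.$$
In that event Taylor's formula gives $f_s(x_0+v)<\lambda(x_0+v)$. For each $v$, fewer than $k$ objects satisfy this last inequality. Therefore $|I|\le k/c_d+8$.

The functions $f_s$ and $\lambda$ are $O(1)$-Lipschitz. Hence on $B_0=B(x_0,\ell_1^3)$ only objects of $I$ occur among the $k$ nearest. Replace $S$ by $I$, which changes neither $F$ nor $\lambda$ on $B_0$. Put $N(x,t)=\#\{s\in I:f_s(x)\le t\}$.

*Step 2: many objects lie near the $k$th distance.* It is claimed that, for some exponent $C_1$, all $x\in\frac12B_0$ and all $\ell\in[\eta^{-C_1}\sqrt\delta,1]$,
$$N(x,\lambda(x)+\ell)-k\gtrsim k\ell,\qquad k-N(x,\lambda(x)-\ell)\gtrsim k\ell. \tag{8}$$

Put $\ell'=\eta\ell_1^3\ell$, and let $T$ consist of the $k$ nearest objects of $x$. By the Laplacian bound, the mean of $\sum_{s\in T}f_s$ on the sphere of radius $\ell'$ about $x$ exceeds $F(x)$ by $\gtrsim k\ell^2$. By (7), for $C_1$ large, some point $z$ of that sphere satisfies
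$$\sum_{s\in T}f_s(z)-F(z)\gtrsim k\ell^2.$$

Let $T'$ consist of the $k$ nearest objects of $z$. For every $s\in T\triangle T'$, both $f_s(x)$ and $f_s(z)$ are within $O(\ell')<\ell$ of $\lambda(x)$. Each exchanged pair thus contributes $O(\ell')$ to the last display. Hence $|T\setminus T'|=|T'\setminus T|\gtrsim k\ell$, which proves (8).

Two consequences are needed. First, whenever $|t-\lambda(x)|\le1$,
$$|t-\lambda(x)|\lesssim\sqrt\delta+|N(x,t)-k|/k. \tag{9}$$

Second, at each $x\in\frac12B_0$ two distinct objects satisfy $|f_s(x)-f_{\tilde s}(x)|\lesssim\sqrt\delta$. Their squared distances to $x$ then also differ by $\lesssim\sqrt\delta$. That difference is affine in $x$, with gradient of norm at least $\eta$. So $\frac12B_0$ is covered by $|I|^2$ slabs of width $\lesssim\sqrt\delta$, and $k^2\sqrt\delta\gtrsim1$. For $C_*$ large, it follows that
$$k\ge\eta^{-C_*/5}. \tag{10}$$
Every factor hidden by $\lesssim$ may therefore be assumed to be at most $k^{1/100}$.

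*Step 3: a smooth substitute for $\lambda$.* Choose a smooth function $\chi$ such that $\mathbf 1[t\ge0]-\chi(t)$ is supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $d$. For a small scale $\sigma$, put
$$\tilde N(x,t)=\sum_{s\in I}\chi\Big(\frac{t-f_s(x)}\sigma\Big),\qquad \Xi(x)=\sup_t|N(x,t)-\tilde N(x,t)|.$$
The function $\tilde N/k$ is tame in $(x,t)$.

Apply Lemma 5 at $x_0$ with $b=0$. Since $\ell_1$ is a small scale, its conclusion persists on $B_0$. Fix $t$, omit the eight exceptional objects, and expand the fourth moment of $N-\tilde N$. By Lemma 6, every term in which some object occurs exactly once is $O(n^{-20})$. There are $O(k^2)$ other terms. The omitted objects change $N-\tilde N$ by $O(1)$, so
$$\mathbb E_{B_0}(N-\tilde N)^4\lesssim k^2.$$

The difference vanishes for $t$ outside a bounded interval. Sum the estimate over a grid of spacing $k^{-1/2}$ in that interval. Between grid points, use the monotonicity of $N$ and the bound $|\partial_t\tilde N|\lesssim k$. This gives $\mathbb E_{B_0}\Xi^4\lesssim k^{5/2}$.

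Let $\ell_2$ be a further small scale. By Fubini's theorem and Markov's inequality, there is $x_1\in\frac14B_0$ such that, with $B_1=B(x_1,\ell_2)$,
$$\Xi(x_1)\lesssim k^{5/8},\qquad \mathbb E_{B_1}\Xi^4\lesssim k^{5/2}. \tag{11}$$
The exponents hidden here do not depend on $\ell_2$.

Apply (8) at $x_1$ with $\ell=k^{-1/8}$. By (10) and (11), $\tilde N(x_1,t)-k$ is negative at $t=\lambda(x_1)-\ell$ and positive at $t=\lambda(x_1)+\ell$. Both values have magnitude $\gtrsim k^{7/8}$. So there is a zero $t_1$ in this interval, and the derivative is $\gtrsim k$ somewhere in it. Since $|\partial_t^2\tilde N|\lesssim k$ and the interval has length $2k^{-1/8}$, (10) gives $\partial_t\tilde N(x_1,t_1)\gtrsim k$.

The implicit function theorem now supplies a tame function $\lambda_0$, on a ball of radius $\gtrsim1$ about $x_1$, with
$$\lambda_0(x_1)=t_1,\qquad \tilde N(x,\lambda_0(x))=k.$$
Its bounds are independent of $\ell_2$. We may thus assume that it is defined on $B_1$ and that $|\lambda_0-\lambda|\le1$ there.

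On $B_1$ one has $|N(x,\lambda_0(x))-k|\le\Xi(x)$. Concavity in (1) and inequality (9) give
$$0\le F(x)-P(x,\lambda_0(x))\le\Xi(x)\,|\lambda(x)-\lambda_0(x)|\lesssim\Xi(x)\sqrt\delta+\Xi(x)^2/k.$$
Let $U(x)=P(x,\lambda_0(x))-\theta^r$, and let $\|\cdot\|$ be the $L^2$ norm under $\mathbb E_{B_1}$. Since $\sqrt\delta\le k^{-1/4}$, (7) and (11) imply
$$\|U\|\lesssim\eta^{C_*}\sqrt k+k^{3/8}. \tag{12}$$

*Step 4: the kinks do not cancel.* Put $g_s=\lambda_0-f_s$, so that
$$U=k\lambda_0-\theta^r-\sum_{s\in I}(g_s)_+.$$
Apply Lemma 5 at $x_1$ with $b=\nabla\lambda_0(x_1)$. Since $\ell_2$ is a small scale, any four nonexceptional functions $g_s$ satisfy the hypotheses of Lemma 6 on $B_1$. Each of their gradients also varies on $B_1$ by a vanishing fraction of its length. Let $U'$ be $U$ without the exceptional summands. Then $\|U-U'\|=O(1)$.

Take another small scale $\ell_3$, and let $I'$ consist of the nonexceptional objects with $|g_s(x_1)|\le\ell_3$. By (10), $|t_1-\lambda(x_1)|\le\ell_3/2$. Hence (8) and (10) give $|I'|\gtrsim k$.

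For $s\in I'$, the zero set of $g_s$ contains a nearly flat graph, inside $\frac12B_1$, over a disc of radius $\ell_2/4$. By the coarea formula, the density $\pi_s$ of $g_s$ satisfies $\pi_s(0)\gtrsim1$.

Choose $\psi$ as in Lemma 6 with $\int\psi(t)\,t_+\,dt=1$. This is possible because $t_+$ is not a polynomial on $[-1,1]$. For a last small scale $\tau$, put
$$\Psi=\sum_{s\in I'}\psi(g_s/\tau).$$
By Lemma 6, the off-diagonal terms of $\|\Psi\|^2$ are $O(n^{-20})$. Therefore $\|\Psi\|\lesssim\sqrt k$.

The same lemma shows that $\psi(g_s/\tau)$ has inner product $O(n^{-20})$ with $1$, with $\lambda_0$, and with $(g_{\tilde s})_+$ for each nonexceptional $\tilde s\ne s$. Since $\pi_s$ is tame, the remaining terms satisfy
$$\mathbb E_{B_1}\big[\psi(g_s/\tau)(g_s)_+\big]=\tau^2\int\psi(t)\,t_+\,\pi_s(\tau t)\,dt\ge\tfrac12\tau^2\pi_s(0)\gtrsim1.$$
As $\theta^r=O(k)$, it follows that $-\mathbb E_{B_1}[\Psi U']\gtrsim k$. The Cauchy–Schwarz inequality gives $\|U'\|\gtrsim\sqrt k$.

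Together with (12), this yields $1\lesssim\eta^{C_*}+k^{-1/8}$. By (10), that is impossible when $C_*$ is large enough in terms of $r$. The theorem follows with $C_r=26C_*$. □

## 6 Conclusions

For uniform data on smooth regions, the choice of reference set can change the convergence exponent of the NNDD rule. The whole data set may be limited to exponent $2/(d+2)$, whereas a reference consistent subset exceeds $1/2$ in every dimension. On boundaries with a flat piece, the optimal exponent tends to $1/2$ as the dimension grows, and rules with bounded $k$ remain limited to $O(1/d)$. In particular, condensation is minimax optimal up to logarithms at every integer smoothness $\beta\ge2$ when $d\le4$, but it cannot be so in sufficiently high dimension.

Some questions remain open. The constant $C_r$ is large and has not been optimized, so the exact exponent for a fixed $d\ge5$ is not determined. No running time bound is claimed for the pilot step or for the volume minimization in Corollary 1. It is also not known whether a greedy method as simple as CNNDD can attain these rates.
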